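# How many starting points do vector conjugate gradient techniques need to approximate the Pareto frontier?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Descent techniques for vector optimization approximate the Pareto frontier by repeated runs from random points. We show that this practice fails in high dimension and that adaptive starting points repair it. First, consider the YPR, YLS and YHS conjugate gradient techniques with a bisection Wolfe search, started uniformly in a cube of unit diameter. On smooth, possibly nonconvex problems with dimension-independent bounds, and for all but a small set of line search and stopping parameters, their outputs concentrate exponentially in the dimension $n$ around one objective vector. Second, on a family of biobjective quadratics, starting points chosen in advance must be exponentially numerous, whatever the conjugate parameters and monotone steps. Third, for a fixed number $m$ of convex objectives with normalized ranges, we use an arbitrary descent technique as a black box on subsets of the objectives and control only its starting points. Then $O(\log^{m-1}(1/\varepsilon))$ runs reach any attainable target to accuracy $\varepsilon$. If the runs also report multipliers, $O(\varepsilon^{-(m-1)/2})$ runs produce an $\varepsilon$-minimizer of every weighted sum, and this order is optimal. Neither count depends on $n$ or on the conditioning.

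*Key words and phrases.* Conjugate gradient method; Pareto frontier; multistart; concentration of measure; vector optimization.

## 1. INTRODUCTION

Conjugate gradient (CG) techniques for vector optimization problems (VOPs) are recommended on two grounds: they are cheap enough for large problems, and they need no scalarization parameters. A run, however, yields one point, whereas the decision-maker wants the Pareto frontier. This paper determines how many runs are needed to obtain it.

We consider the problem

$$\text{Minimize}_Q\ F(z),\qquad z\in\mathbb R^n,\tag{1.1}$$

where $F=(f_1,\dots,f_m)$ is continuously differentiable, $m\ge2$, and $Q\subset\mathbb R^m$ is a closed, convex, pointed cone with nonempty interior. With $u(z)$ the steepest descent direction of [10, 12], a CG technique generates

$$z_{k+1}=z_k+t_kd_k,\qquad d_1=u(z_1),\qquad d_k=u(z_k)+\beta_kd_{k-1}\quad(k\ge2).\tag{1.2}$$

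Lucambio Pérez and Prudente [18] introduced these techniques. Further parameters and convergence results appear in [11, 13, 19]. Yahaya, Kumam and Abubakar [24] proposed the YPR, YLS and YHS parameters, which give sufficient descent, and proved global convergence without convexity. They identify the frontier as the main goal and approximate it by 200 runs from uniformly random points of a box, in up to 10000 variables. The convergence theorems concern single runs and do not say whether this procedure works.

We prove the following results.

- **Random starts collapse** (Theorem 3.3). Under the smoothness and scaling bounds of Assumption 3.1, and for most line search and stopping parameters, a run of YPR, YLS or YHS ends near one fixed objective vector, except with probability $O(e^{-cn})$. The cone is arbitrary and convexity is not needed.
- **No advance choice of starts helps** (Theorem 3.5). On a family of biobjective quadratics, every monotone technique of the form (1.2) needs $\frac14e^{n/800}$ preassigned starts to approach the minimizer of $f_1+f_2$ with probability $1/2$.
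- **Starting points can steer any descent technique** (Theorem 3.8). Let $Q=\mathbb R^m_+$, and let the objectives be increasing transforms of convex functions with normalized ranges. Then $O(\log^{m-1}(1/\varepsilon))$ runs on subsets of the objectives reach any attainable target, with accuracy measured in those convex functions. The frontier may be nonconvex.
- **The whole frontier costs the optimal number of runs** (Theorem 3.9). For convex objectives and runs that report multipliers, $O(\varepsilon^{-(m-1)/2})$ runs suffice for all weighted sums. With $O(\varepsilon^{-(m-1)})$ runs, every Pareto point is dominated up to $O(\varepsilon)$. Both orders are optimal.

The exponent $(m-1)/2$ is that of Dudley [9] and Bronshteyn and Ivanov [5] for approximation by polytopes. Sandwich and outer approximation schemes attain it, or its planar case, by solving scalarized problems of their own choosing [1, 17, 22]; see also [8]. We borrow from them the use of inner and outer bounds and the packing of point–normal pairs. Our difficulty is that the solver accepts no weights and no reference point. It may return any Pareto point that improves on its start.

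Convex combinations of individual minimizers are used in [7], together with scalarization. Front descent methods [6, 15] also use subsets of the objectives, but they modify the descent algorithm itself. Predictability of scalar gradient methods on high-dimensional random functions is studied in [4]; our objective is deterministic and only the start is random. To our knowledge, none of these works gives the bounds above.

Section 2 collects the preliminaries and Section 3 contains the main results. Section 4 discusses two test problems of [24], and Section 5 concludes.

## 2. PRELIMINARIES

Write $a\preccurlyeq_Qb$ when $b-a\in Q$. Let $C$ be a compact set of unit vectors whose conic hull is the positive polar cone of $Q$. Fix $e\in\operatorname{int}Q$ with $\langle p,e\rangle\le1$ on $C$, and put $e_0=\min_{p\in C}\langle p,e\rangle>0$. Define

$$\zeta(z,d)=\max_{p\in C}\langle p,JF(z)d\rangle,\qquad u(z)=\arg\min_d\Big\{\zeta(z,d)+\tfrac12\|d\|^2\Big\}.$$

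For $Q=\mathbb R^m_+$ we take $C$ to be the canonical basis $\{e_1,\dots,e_m\}$. We denote the unit simplex by $\Delta$ and the vector of ones by $\mathbf 1$.

**Lemma 2.1** ([12, 23]).

(a) *$\zeta(z,\cdot)$ is sublinear, and $|\zeta(z,d)-\zeta(z',d)|\le\|JF(z)-JF(z')\|\|d\|$.*

(b) *$-u(z)$ is the element of least norm in $JF(z)^T\operatorname{conv}C$, and $\zeta(z,u(z))=-\|u(z)\|^2$.*

(c) *$\|u(z)-u(z')\|^2\le\|JF(z)-JF(z')\|\,(\|u(z)\|+\|u(z')\|)$.*

Part (c) follows by adding the strong convexity inequalities of the two problems defining $u(z)$ and $u(z')$, and using (a).

For a sequence (1.2), put $u_k=u(z_k)$, $a_k=-\zeta(z_k,d_k)$ and $b_k=\zeta(z_k,d_{k-1})$. Given $0<\rho<\sigma<1$, the strong Wolfe conditions [18] are

$$F(z_k+td_k)\preccurlyeq_QF(z_k)-\rho ta_ke,\qquad|\zeta(z_k+td_k,d_k)|\le\sigma a_k.\tag{2.3}$$

The parameters of [24] are

$$\beta_k=\frac{\max\{0,\ \mu_1\|u_k\|^2-|\zeta(z_{k-1},u_k)|\}}{D_k},\qquad D_k=\mu_2|b_k|+\begin{cases}\|u_{k-1}\|^2&\text{(YPR)},\\a_{k-1}&\text{(YLS)},\\a_{k-1}+b_k&\text{(YHS)}.\end{cases}\tag{2.4}$$

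We allow $0\le\mu_1<1$ and $\mu_2>\mu_1$. The value $\mu_1=0$ gives steepest descent.

The next lemma is a form of the minimax theorem.

**Lemma 2.2.** *Let $Y\subset\mathbb R^k$ be finite and $b\in\mathbb R^k$. If $\min_{y\in Y}\langle v,y\rangle\le\langle v,b\rangle$ for every $v$ in the unit simplex, then some $\bar y\in\operatorname{conv}Y$ satisfies $\bar y\le b$. If equality holds for a strictly positive $v$, then $\bar y=b$.*

We end with a packing estimate, which uses Minty's parametrization [20].

**Lemma 2.3.** *Let $0<s\le r\le1$ and $j\in\{1,\dots,m\}$. Suppose that a family of pairs $(w,y)\in\Delta\times[0,1]^m$ satisfies $w_j\le r$, and that any two members satisfy $\langle w-w',y'-y\rangle\ge s$. Then the family has at most $C_m\sqrt r\,s^{-(m-1)/2}$ members, where $C_m$ depends only on $m$.*

*Proof.* Assume $j=1$ and put

$$A=(w_1/\sqrt r,\,w_2,\dots,w_{m-1}),\qquad B=(\sqrt r(y_1-y_m),\,y_2-y_m,\dots,y_{m-1}-y_m).$$

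The entries of $w-w'$ sum to zero, so $\langle A-A',B'-B\rangle=\langle w-w',y'-y\rangle\ge s$. Hence $\|(A-B)-(A'-B')\|^2\ge4s$. The points $A-B$ lie in a box of $\mathbb R^{m-1}$ with sides $3\sqrt r,3,\dots,3$. A comparison of volumes gives the bound. □

## 3. MAIN RESULTS

We first study starting points chosen independently of the outcomes of earlier runs. Lengths are measured in units of the diameter of the sampling cube.

**Assumption 3.1.** *The set $\mathcal B\subset\mathbb R^n$ is a cube of side $n^{-1/2}$. There is a constant $M$ such that $JF$ is $M$-Lipschitz on $\mathbb R^n$, and*

$$\|JF(z)\|\le M,\qquad\langle p,F(z)-F(z')\rangle\le M\qquad(z\in\mathcal B,\ z'\in\mathbb R^n,\ p\in C).$$

The following is the algorithm of [24], with a stopping tolerance $\delta>0$ and a specified line search.

**Algorithm 1: CG algorithm**

**Step 0.** Take $z_1\in\mathbb R^n$ and set $k=1$.

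**Step 1.** If $\|u_k\|\le\delta$, return $z_{\rm out}=z_k$. Otherwise compute $d_k$ by (1.2) and (2.4).

**Step 2.** Start with $l=0$, $r=\infty$, $t=1$. If $t$ satisfies (2.3), accept it as $t_k$. If it satisfies the first inequality in (2.3) and $\zeta(z_k+td_k,d_k)<-\sigma a_k$, set $l=t$. In the remaining case set $r=t$. Until a step is accepted, repeat with $t=2l$ if $r=\infty$, and with $t=(l+r)/2$ otherwise.

**Step 3.** Set $z_{k+1}=z_k+t_kd_k$, increase $k$ by one and go to Step 1.

Fix a compact box $\Pi$ of parameters $(\rho,\sigma,\delta)$ with $0<\rho<\sigma<1$ and $\delta>0$. A quantity is called *uniform* if it depends only on $Q,C,e,\mu_1,\mu_2,M$ and $\Pi$. In particular, it does not depend on $n$ or $F$.

**Lemma 3.2.** *Let Assumption 3.1 hold, $z_1\in\mathcal B$ and $(\rho,\sigma,\delta)\in\Pi$. There are a uniform integer $K$, a uniform constant $c_0>0$ and a uniform finite set $\mathcal T\subset(0,\infty)$ with the following properties. Algorithm 1 stops with $k\le K$, all its trial steps belong to $\mathcal T$, and $a_k,D_k\ge c_0$ whenever they are computed.*

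*Proof.* Put $c=1-\mu_1/\mu_2$, and suppose that the algorithm has reached Step 2 of iteration $k$. As in [24], sublinearity and induction give

$$a_k\ge\|u_k\|^2-\beta_kb_k\ge c\|u_k\|^2\ge c\delta^2,\qquad D_k\ge(1-\sigma)c\delta^2.$$

This provides $c_0$.

Let $\vartheta=\mu_1/\min\{1,\mu_1+\mu_2\}<1$. For YPR,

$$\frac{\|d_k\|}{\|u_k\|^2}\le\frac1\delta+\mu_1\frac{\|d_{k-1}\|}{\|u_{k-1}\|^2}.$$

For YLS and YHS, $|b_k|\le a_{k-1}$ gives $D_k-\mu_1b_k\ge\min\{1,\mu_1+\mu_2\}a_{k-1}$. If $\beta_k>0$, then $a_k\ge\beta_k(D_k/\mu_1-b_k)$. Hence $\beta_k/a_k\le\vartheta/a_{k-1}$, and

$$\frac{\|d_k\|}{a_k}\le\frac1{c\delta}+\vartheta\frac{\|d_{k-1}\|}{a_{k-1}}.$$

In all three cases we obtain

$$a_k\ge c(1-\vartheta)\delta\|d_k\|.\tag{3.5}$$

Consider now the line search. The first inequality in (2.3) fails for $t>M/(\rho e_0a_k)$, so the doubling ends. Suppose that at some stage $M(r-l)\|d_k\|^2\le(\sigma-\rho)a_k$. Then $\zeta(z_k+td_k,d_k)\le-\rho a_k$ on $[l,r]$. By integration, the first inequality in (2.3) extends from $l$ to $r$. The slope at $r$ is negative, so $r$ would have been accepted or made a left endpoint. This is a contradiction, and therefore the bisection ends.

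The accepted step satisfies $t_k\ge(1-\sigma)a_k/(M\|d_k\|^2)$. By (2.3) and (3.5), each $\langle p,F\rangle$, $p\in C$, decreases by a uniform positive amount at every iteration. The total decrease is at most $M$, which provides $K$.

Finally, for $p\in C$ the function $\langle p,F\rangle$ has an $M$-Lipschitz gradient, and its value at $z_k$ exceeds its infimum by at most $M$. Hence $\|u_k\|^2\le2M^2$. It follows that $\beta_k$, and then $\|d_k\|$ for $k\le K$, have uniform bounds. So has the number of trials in Step 2, which provides $\mathcal T$. □

**Theorem 3.3.** *For every $\varepsilon>0$ there are $c_1,c_2>0$, depending only on $\varepsilon$ and the uniform data, with the following property. For every $n$ and every $(F,\mathcal B)$ satisfying Assumption 3.1, there is a set $E\subset\Pi$ of Lebesgue measure at most $\varepsilon$ such that, for each $(\rho,\sigma,\delta)\in\Pi\setminus E$, some $y^\circ\in\mathbb R^m$ satisfies*

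$$\mathbb P\big(\|F(z_{\rm out})-y^\circ\|>\varepsilon\big)\le c_1e^{-c_2n}$$

*when $z_1$ is uniformly distributed in $\mathcal B$.*

*Proof.* The output can be discontinuous in $z_1$, because the algorithm branches. We therefore freeze the branches.

For $k\le K$ and a word $(t_1,\dots,t_{k-1})\in\mathcal T^{k-1}$, run (1.2) and (2.4) with these prescribed steps, replacing each $D_j$ by $\max\{D_j,c_0\}$. This defines $z_k$ and $d_k$ as functions of $z_1\in\mathcal B$, independently of $(\rho,\sigma,\delta)$. By Lemma 2.1 and induction on $k$, the quantities $z_k-z_1$, $d_k$ and $JF(z_k)$ have uniform bounds and a uniform modulus of continuity in $z_1$.

Put $\hat a_k=\max\{a_k,c_0\}$. Let $\mathcal G$ consist of the following functions of $z_1$, for all words and all $t\in\mathcal T$:

$$f_i(z_k),\qquad\|u_k\|,\qquad\frac{\zeta(z_k+td_k,d_k)}{\hat a_k},\qquad\min_{p\in C}\frac{\langle p,F(z_k)-F(z_k+td_k)\rangle}{t\,\hat a_k\langle p,e\rangle}.$$

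The number of these functions has a uniform bound, and they share a uniform modulus of continuity. By Lemma 3.2, every test made by Algorithm 1 compares a member of $\mathcal G$ with $\delta$, $\pm\sigma$ or $\rho$.

Choose a median $\operatorname{med}g$ of each $g\in\mathcal G$. For $\xi>0$, let $E$ be the set of parameters for which one of $\delta,\pm\sigma,\rho$ is within $\xi$ of one of these medians. Take $\xi\le\varepsilon/\sqrt m$ so small that $E$ has measure at most $\varepsilon$. Then take $R>0$ such that $\|z_1-z_1'\|\le R$ implies $|g(z_1)-g(z_1')|\le\xi$ for all $g\in\mathcal G$. Both choices depend only on $\varepsilon$ and the uniform data.

If a subset of $[0,1]^n$ has measure at least $1/2$, its $R$-neighborhood has measure at least $1-e^{-\pi R^2}$ [16, Proposition 2.8]. After scaling to $\mathcal B$, we get

$$\mathbb P\big(|g-\operatorname{med}g|>\xi\text{ for some }g\in\mathcal G\big)\le2|\mathcal G|e^{-\pi nR^2}.$$

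Outside this event, and for parameters outside $E$, every test has the outcome obtained by replacing $g$ with its median. All such runs therefore follow the same word and stop at the same index $k$. Take $y^\circ_i=\operatorname{med}f_i(z_k)$ for this word. □

**Remark 3.4.** For strongly convex problems, the collapse is not caused by early stopping. Suppose that every $\langle p,F\rangle$, $p\in C$, is $\mu$-strongly convex. By Lemma 2.1(b), $F(z)\preccurlyeq_QF(z_{\rm out})$ implies $\|z-z_{\rm out}\|\le2\delta/\mu$. Further descent therefore moves each output by at most $2\delta/\mu$.

From now on $Q=\mathbb R^m_+$. The next result shows that changing the sampling distribution, the conjugate parameter or the line search cannot remove the obstruction.

**Theorem 3.5.** *For a unit vector $q\in\mathbb R^n$, let*

$$f_1(z)=\tfrac12\|z-q\|^2,\qquad f_2(z)=\tfrac92\|z+q\|^2,$$

*and let $z^\circ=-\frac45q$, the minimizer of $f_1+f_2$. Take $N$ starting points with any joint distribution that does not depend on $q$. Then there is a $q$ for which the following holds with probability at least $1-2Ne^{-n/800}$. Every sequence (1.2) from any of these points, with arbitrary real $\beta_k,t_k$ and $F(z_{k+1})\le F(z_k)$, satisfies $\|z_k-z^\circ\|\ge1/5$ for all $k$.*

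*Proof.* For fixed $z_1$ and uniformly random $q$, the inequality

$$|\langle z_1,q\rangle|\le\|z_1\|/20\tag{3.6}$$

fails with probability at most $2e^{-n/800}$ [3, Lemma 2.2]. By a union bound and averaging over $q$, it suffices to prove the conclusion for a start satisfying (3.6).

The ball $\|z-q\|\le8/5$ is at distance $1/5$ from $z^\circ$. Since $f_1$ does not increase, a sequence that enters this ball stays there. We may thus assume $s=\|z_1-q\|>8/5$. Put $v=(z_1-q)/s$. By (3.6),

$$|\langle v,q\rangle|\le\frac{1+(s+1)/20}{s}<0.71.$$

At a point $z=q+rv$ with $|r|\ge8/5$, we have

$$\langle\nabla f_1(z),\nabla f_2(z)-\nabla f_1(z)\rangle=8r^2+18r\langle v,q\rangle\ge0.$$

Lemma 2.1(b) then gives $u(z)=-\nabla f_1(z)=-rv$. By induction, the sequence remains on the line $q+\mathbb Rv$ until it enters the ball. The distance from $z^\circ$ to this line is $\frac95(1-\langle v,q\rangle^2)^{1/2}>1/5$. □

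We now choose each start from the outputs of earlier runs. Only the following properties of the descent technique are used.

**Definition 3.6.** Let $Z\subset\mathbb R^n$ and $\eta\ge0$. An *$\eta$-solver* receives a nonempty set $I\subset\{1,\dots,m\}$ and a start $x$. It returns a point $z\in Z$ such that

(R1) $f_i(z)\le f_i(x)$ for all $i\in I$;

(R2) for every $z'\in Z$, some $i\in I$ satisfies $f_i(z)\le f_i(z')+\eta$.

The solver is *certified* if it also returns $p\in\Delta$, supported in $I$, such that

(R3) $\langle p,F(z)\rangle\le\langle p,F(z')\rangle+\eta$ for all $z'\in Z$.

One call is a *run on $I$*. Condition (R3) implies (R2). Among the admissible outputs, the solver may choose adversarially.

**Lemma 3.7.** *Let the $f_i$ be convex and coercive, with Lipschitz gradients. For small $\delta>0$, the set $Z=\{z:\|u(z)\|\le\delta\}$ is bounded and contains all weak Pareto points. Algorithm 1, applied to $(f_i)_{i\in I}$, is a certified $\eta$-solver with $\eta=\delta\operatorname{diam}Z$.*

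*Proof.* There are $c,c'>0$ with $f_i(z)\ge c\|z\|-c'$ for all $i$ and $z$. For $z\in Z$, Lemma 2.1(b) and convexity give $c\|z\|-c'\le\max_if_i(0)+\delta\|z\|$. Hence $Z$ is bounded when $\delta<c$. Weak Pareto points satisfy $u(z)=0$.

Algorithm 1 stops by Lemma 3.2, applied with a cube containing the start and a suitable $M$. At its output, $\|JF(z)^Tp\|\le\delta$ for some $p\in\Delta$ supported in $I$. Thus $z\in Z$, and convexity gives (R3). Condition (R1) follows from (2.3). □

The same argument applies to any monotone technique with $\liminf_k\|u(z_k)\|=0$.

We first steer the solver to a target $\tau\in\mathbb R^m$. The algorithm below uses the objectives only through the comparisons $f_i(z)\le\tau_i$. Its choice of starts is based on a product of weights, as in Nash bargaining [21].

**Algorithm 2: Steering to a target**

Set $\xi=\varepsilon/m$. Treat the nonempty sets $I$ in order of increasing size $k=|I|$, assigning a point $x^I$ to each. If any run on a set $I$ returns $z$ with $f_i(z)>\tau_i$ for all $i\in I$, stop and report failure.

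**Step 1** ($k=1$). Let $x^I$ be the output of a run on $I$ from any point.

**Step 2** ($k\ge2$). Keep a list of pairs $(x,y)\in\mathbb R^n\times[0,1]^I$, initially $(x^{I\setminus\{i\}},e_i)$ for $i\in I$. Let $Y$ be the set of second entries. For positive $w\in\mathbb R^I$, put $G(w)=\prod_{i\in I}w_i^{1/k}$, and compute

$$\gamma=\max_{w>0}\frac{\min_{y\in Y}\langle w,y\rangle}{kG(w)}.$$

- If $\gamma\le\xi$, take a convex combination $(\bar x,\bar y)$ of the listed pairs with $\bar y\le\xi\mathbf 1$. Set $x^I=\bar x$.
- Otherwise, take a maximizer $w$ and a convex combination $(\bar x,\bar y)$ with $\bar y_j=\gamma G(w)/w_j$ for all $j\in I$. Make a run on $I$ from $\bar x$, obtaining $z$. Choose $i\in I$ with $f_i(z)\le\tau_i$, and append $(z,\bar y-\bar y_ie_i)$ to the list. Recompute $\gamma$ and repeat.

**Step 3.** Return the output of a run on all objectives from $x^{\{1,\dots,m\}}$.

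**Theorem 3.8.** *Let $f_i=\varphi_i\circ h_i$, where $\varphi_i$ is strictly increasing, $h_i$ is convex, and $0\le h_i\le1$ on $Z$. Let $\tau_i=\varphi_i(s_i)$ with $s_i\ge0$, and let $0<\varepsilon<1$. With any $\eta$-solver, Algorithm 2 ends after at most*

$$m2^m\big(1+m^2\ln(m/\varepsilon)\big)^{m-1}$$

*runs. Either it returns $z$ with $h_i(z)\le s_i+\varepsilon$ for all $i$, or it reports failure. In the latter case no $z'\in Z$ satisfies $F(z')\le\tau-\eta\mathbf 1$.*

*Proof.* The last assertion follows from (R2).

We check that Step 2 is well defined. The ratio defining $\gamma$ is homogeneous of degree zero. Since $Y$ contains the $e_i$, the ratio is at most $(\min_iw_i/\max_iw_i)^{1/k}$, so its maximum is attained. For all $v\ge0$, the arithmetic–geometric mean inequality gives

$$\min_{y\in Y}\langle v,y\rangle\le\gamma kG(v)\le\gamma\min\Big\{\sum_jv_j,\ G(w)\sum_j\frac{v_j}{w_j}\Big\}.$$

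The second bound is an equality at $v=w$. Lemma 2.2 provides both convex combinations.

Next we claim that the listed pairs and the assigned points satisfy, for $j\in I$,

$$h_j(x)\le s_j+(k-2)\xi+y_j,\qquad h_j(x^I)\le s_j+(k-1)\xi.\tag{3.7}$$

The second inequality holds for $k=1$ unless the algorithm has reported failure. For $k\ge2$, the first holds for the initial pairs, by induction and because $h_j\le1$ on $\operatorname{conv}Z$. It is preserved by convex combinations. It holds for an appended pair by (R1) and the inequality $h_i(z)\le s_i$. It then implies the second inequality. Finally, (3.7) and (R1) give the stated accuracy in Step 3.

It remains to count the runs on $I$ in Step 2. Each vector $\bar y$ used for a run satisfies $\prod_j\bar y_j=\gamma^k>\xi^k$ and $\bar y\le\mathbf 1$. Hence $\xi^k<\bar y_j\le1$. Moreover, the definition of $\gamma$ gives

$$\sum_{j\in I}y_j/\bar y_j\ge k\qquad\text{for every }y\text{ currently in }Y.\tag{3.8}$$

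Consider two runs that select the same index $i$, with vectors $\bar y$ and, later, $\bar y'$. Apply (3.8) at the later run to $\bar y-\bar y_ie_i$. Some $j\ne i$ must satisfy

$$\bar y_j/\bar y'_j\ge k/(k-1)>e^{1/k}.$$

Thus the integer vectors $(\lfloor-k\ln\bar y_j\rfloor)_{j\ne i}$ of the two runs differ. There are therefore at most $k(1+k^2\ln(1/\xi))^{k-1}$ runs on $I$. Summing over $I$ and adding the final run proves the bound. □

For the family of Theorem 3.5, after normalization of the ranges, $O(\log(1/\varepsilon))$ sufficiently accurate runs of Algorithm 1 now reach $F(z^\circ)$ to accuracy $\varepsilon$, in every dimension.

We turn to the entire frontier. A run can improve just one objective appreciably, and that objective may have a tiny weight in the weighted sum of interest. We compensate by dividing the approximation gap by

$$N(w)=\sum_{i=1}^mw_i^\alpha,\qquad\alpha=\frac1{4m}.$$

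On $\Delta$ we have $1\le N\le m$. The steep growth of $N$ near the boundary ensures that a run makes enough progress even when a weight is small.

**Algorithm 3: Approximating the frontier**

**Step 0.** Make one run on all objectives from any point, and record its output $(z,p)$.

**Step 1.** Let $X$ be the set of recorded points, and put

$$\mathcal O=\{y\in[0,1]^m:\ \langle p,y\rangle\ge\langle p,F(z)\rangle-\eta\text{ for all recorded }(z,p)\},$$

$$U(w)=\min_{z\in X}\langle w,F(z)\rangle,\qquad L(w)=\min_{y\in\mathcal O}\langle w,y\rangle.$$

Choose $w\in\Delta$ maximizing $(U-L)/N$, and call the maximum $\gamma$. If $\gamma\le\varepsilon/m$, return $X$.

**Step 2.** Let $I$ be the support of $w$, and choose $y\in\mathcal O$ with $\langle w,y\rangle=L(w)$. For $i\in I$ put $\nu_i=\alpha w_i^{\alpha-1}+(1-\alpha)N(w)$. Find convex weights $(\lambda_x)_{x\in X}$ such that

$$\sum_{x\in X}\lambda_xf_i(x)=y_i+\gamma\nu_i\qquad(i\in I).\tag{3.9}$$

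**Step 3.** Make a run on $I$ from $\sum_x\lambda_xx$, record its output and go to Step 1.

**Theorem 3.9.** *Let the $f_i$ be convex, with $F(Z)\subset[0,1]^m$. Let $0<\varepsilon<1$, and use any certified $\eta$-solver with $\eta\le\varepsilon/(8m)$. The constants below depend only on $m$.*

(a) *Algorithm 3 stops after $O(\varepsilon^{-(m-1)/2})$ runs, and*

$$\min_{z\in X}\langle w,F(z)\rangle\le\langle w,F(z^\circ)\rangle+\varepsilon\qquad\text{for all }w\in\Delta,\ z^\circ\in Z.$$

(b) *After $O(\varepsilon^{-(m-1)})$ further runs, every $z^\circ\in Z$ has an output $z$ with $F(z)\le F(z^\circ)+3\varepsilon\mathbf 1$.*

(c) *For $n\ge m$, both orders are optimal in the worst case, however the points are computed.*

*Proof.* (a) By (R3), $F(Z)\subset\mathcal O$. Hence $L(w)\le\langle w,F(z^\circ)\rangle$ for all $z^\circ\in Z$. At termination $U-L\le\gamma N\le\varepsilon$, which gives the stated accuracy.

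Let $v\in\Delta$ be supported in $I$. By concavity, $N(v)\le\sum_{i\in I}v_i\nu_i$, with equality at $v=w$. Therefore

$$U(v)\le L(v)+\gamma N(v)\le\sum_{i\in I}v_i(y_i+\gamma\nu_i),$$

again with equality at $v=w$. Lemma 2.2 shows that (3.9) has a solution. Its left side is at most $1$ and $y_i\ge0$. Together with convexity and (R1), this shows that the new output $z$ satisfies

$$f_i(z)\le y_i+\gamma\nu_i,\qquad\gamma\nu_i\le1,\qquad\nu_i\ge1\qquad(i\in I).\tag{3.10}$$

Call the run *outer* if $f_i(z)\ge y_i+\gamma\nu_i/2$ for all $i\in I$, and *inner* otherwise. We count the two kinds separately, for each fixed $I$. Primes refer to the later of two runs.

*Outer runs.* The point $y'$ satisfies the cut recorded with $(z,p)$, and $p$ is supported in $I$. Hence

$$\langle p,F(z')-F(z)\rangle\ge\gamma'/2-\eta.$$

Also $\langle p',F(z)-F(z')\rangle\ge-\eta$ by (R3). Adding gives

$$\langle p-p',F(z')-F(z)\rangle\ge\frac{\varepsilon}{4m}.$$

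Lemma 2.3 with $r=1$ bounds the number of outer runs by $O(\varepsilon^{-(m-1)/2})$.

*Inner runs.* Let $j\in I$ minimize $w_j$. Let $r$ and $g$ be the powers of two with

$$r/2<w_j\le r,\qquad g\le\gamma<2g,$$

and put $\theta=\alpha r^\alpha/(20m)$. Place two inner runs in the same class if they have the same $j,r,g$, the same $\lfloor\theta^{-1}\ln\gamma\rfloor$, and the same $\lfloor\theta^{-1}\ln w_l\rfloor$ for every $l\in I$. For given $r$ and $g$, the number of classes is

$$O\big(r^{-\alpha(m+1)}\ln^m(2/r)\big).\tag{3.11}$$

Take two runs in one class. Let $i\in I$ satisfy $f_i(z)<y_i+\gamma\nu_i/2$ at the earlier run. Since $z$ has been recorded before the later run, (3.10) yields

$$\langle w',y'\rangle+\gamma'N(w')=U'(w')\le\langle w',F(z)\rangle\le\langle w',y\rangle+\gamma\sum_{l\in I}w'_l\nu_l-\frac\gamma2w'_i\nu_i.$$

Membership in the same class gives

$$\sum_{l\in I}w'_l\nu_l\le e^\theta N(w),\qquad\gamma'N(w')\ge e^{-2\theta}\gamma N(w),\qquad w_i'\nu_i\ge e^{-\theta}\alpha(r/2)^\alpha.$$

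Since $\alpha\le1/8$ and $\theta<1/100$, it follows that

$$\langle w',y-y'\rangle\ge\gamma\big(0.44\,\alpha r^\alpha-4m\theta\big)\ge s,\qquad s:=\alpha r^\alpha g/5.$$

The sets $\mathcal O$ decrease, so $\langle w,y'-y\rangle\ge0$. Consequently $\langle w-w',y'-y\rangle\ge s$.

By (3.10), $\alpha\gamma w_j^\alpha\le w_j\le r$, and this implies $s\le r$. Lemma 2.3 therefore bounds the size of the class by $O(\sqrt r\,(r^\alpha g)^{-(m-1)/2})$. Multiplying by (3.11), the number of inner runs with given $r$ and $g$ is

$$O\big(r^{1/2-\alpha(3m+1)/2}\,\ln^m(2/r)\,g^{-(m-1)/2}\big).$$

The exponent of $r$ is at least $1/16$, so the sum over dyadic $r\le1$ converges. The sum over dyadic $g>\varepsilon/(2m)$ is $O(\varepsilon^{-(m-1)/2})$. This proves (a).

(b) For each $a\in(\varepsilon\mathbb Z\cap[-1,1])^{m-1}\times\{0\}$, choose convex weights minimizing

$$\max_i\Big(\sum_{x\in X}\lambda_xf_i(x)-a_i\Big),$$

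and make a run on all objectives from $\sum_x\lambda_xx$.

Given $z^\circ\in Z$, choose $a$ with $|a_i-f_i(z^\circ)+f_m(z^\circ)|\le\varepsilon$ for all $i$. By (a) and Lemma 2.2, some convex combination of $F(X)$ is at most $F(z^\circ)+\varepsilon\mathbf 1$. The displayed minimum is therefore at most $f_m(z^\circ)+2\varepsilon$. Convexity and (R1) give $F(z)\le F(z^\circ)+3\varepsilon\mathbf 1$ for the corresponding output.

(c) Take $f_i(z)=\frac12\|z-e_i\|^2$, and let $Z=\Delta\subset\mathbb R^m\subset\mathbb R^n$, which is the Pareto set. For $w\in\Delta$,

$$\langle w,F(z)-F(w)\rangle=\tfrac12\|z-w\|^2.\tag{3.12}$$

A set with property (a) must thus contain a point within $\sqrt{2\varepsilon}$ of every $w\in\Delta$. It has $\Omega(\varepsilon^{-(m-1)/2})$ elements.

For (b), consider the points $w\in\Delta$ with all $w_i\ge1/(2m)$. If $F(z)\le F(w)+3\varepsilon\mathbf 1$, then (3.12) gives $\|F(z)-F(w)\|_\infty\le6m\varepsilon$. Since $f_i(z)-f_j(z)=z_j-z_i$, one point $z$ serves only a set of such $w$ of diameter $O(\varepsilon)$. Hence $\Omega(\varepsilon^{-(m-1)})$ points are needed. □

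## 4. EXAMPLES AND DISCUSSIONS

We examine two test problems from [14] that are used in [24]. The figures below are calculated bounds, not experimental results.

**JOS1.** Here $f_1(z)=\|z\|^2/n$ and $f_2(z)=\|z-2\cdot\mathbf 1\|^2/n$. The Pareto set is $\{s\mathbf 1:0\le s\le2\}$, and $u(z)$ points to the projection of $z$ onto it. With exact line search, every technique (1.2) stops after one step. Its output is $s\mathbf 1$, where $s$ is the mean of the coordinates of $z_1$, truncated to $[0,2]$.

For uniform starts in $[0,2]^n$, Assumption 3.1 holds after the substitution $z=2\sqrt n\,x$, with $M$ independent of $n$. Hoeffding's inequality makes the collapse explicit:

$$\mathbb P(|s-1|\ge t)\le2e^{-nt^2/2}.$$

For $n=1000$, the probability that any of 200 runs leaves the middle fifth of the Pareto set is below $10^{-6}$.

The box in [24] is $[-10^4,10^4]^{1000}$, and it fails in the opposite way. Central sections of the unit cube have volume at most $\sqrt2$ [2], so

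$$\mathbb P(0<s<2)\le\sqrt{2n}/10^4<0.0045.$$

Among 200 exact runs, the expected number that return anything other than the two endpoints is less than one. A box of intermediate size would suit this particular problem. By Theorem 3.5, no advance choice suits all problems.

**FF1.** The objectives have the form $f_i(z)=1-\exp(-\|z-q_i\|^2)$, and the frontier is nonconvex, so weighted sums miss part of it. The objectives are increasing transforms of convex functions, and their critical points are weak Pareto points. A critical accumulation point of a monotone run is therefore an admissible output with $\eta=0$. Theorem 3.8 shows that $O(\log(1/\varepsilon))$ such runs reach any prescribed point of the frontier to accuracy $\varepsilon$.

## 5. CONCLUDING REMARKS

Global convergence of single runs does not ensure that multistart recovers the frontier. With preassigned starts, exponentially many runs may be needed even for two quadratics. For convex objectives, starts formed from earlier outputs allow the same techniques to recover the frontier with the optimal order of runs, independently of dimension and conditioning.

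The results have the following limits. In Theorem 3.3, the constant $c_2$ is not explicit and may be extremely small, and the exceptional set of parameters depends on the problem. Theorems 3.8 and 3.9 concern the componentwise order and require runs on subsets of the objectives. Their constants grow rapidly with $m$. They count runs, and do not include the work within a run or the $m$-variable problems that select the starts. We have not proved that the exponent $m-1$ in Theorem 3.8 is optimal.

## REFERENCES

[1] Ararat, Ç.; Ulus, F.; Umer, M. Convergence analysis of a norm minimization-based convex vector optimization algorithm. *SIAM J. Optim.* **34** (2024).

[2] Ball, K. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* **97** (1986), 465–473.

[3] Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.

[4] Benning, F.; Döring, L. Gradient span algorithms make predictable progress in high dimension. arXiv:2410.09973.

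[5] Bronshteyn, E. M.; Ivanov, L. D. The approximation of convex sets by polyhedra. *Siberian Math. J.* **16** (1975), 852–853.

[6] Cocchi, G.; Liuzzi, G.; Lucidi, S.; Sciandrone, M. On the convergence of steepest descent methods for multiobjective optimization. *Comput. Optim. Appl.* **77** (2020), 1–27.

[7] Das, I.; Dennis, J. E. Normal-boundary intersection: a new method for generating the Pareto surface in nonlinear multicriteria optimization problems. *SIAM J. Optim.* **8** (1998), 631–657.

[8] Daskalakis, C.; Diakonikolas, I.; Yannakakis, M. How good is the chord algorithm? *SIAM J. Comput.* **45** (2016), 811–858.

[9] Dudley, R. M. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10** (1974), 227–236.

[10] Fliege, J.; Svaiter, B. F. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* **51** (2000), 479–494.

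[11] Gonçalves, M. L. N.; Lima, F. S.; Prudente, L. F. A study of Liu–Storey conjugate gradient methods for vector optimization. *Appl. Math. Comput.* **425** (2022), 127099.

[12] Graña Drummond, L. M.; Svaiter, B. F. A steepest descent method for vector optimization. *J. Comput. Appl. Math.* **175** (2005), 395–414.

[13] He, C.; Liu, Z. A new subspace minimization conjugate gradient method with an adaptive initial stepsize strategy for vector optimization. arXiv:2612.05122.

[14] Huband, S.; Hingston, P.; Barone, L.; While, L. A review of multiobjective test problems and a scalable test problem toolkit. *IEEE Trans. Evol. Comput.* **10** (2006), 477–506.

[15] Lapucci, M.; Mansueto, P.; Pucci, D. Effective front-descent algorithms with convergence guarantees. arXiv:2405.08450.

[16] Ledoux, M. *The Concentration of Measure Phenomenon.* American Mathematical Society, 2001.

[17] Lotov, A. V.; Bushenkov, V. A.; Kamenev, G. K. *Interactive Decision Maps: Approximation and Visualization of Pareto Frontier.* Kluwer, 2004.

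[18] Lucambio Pérez, L. R.; Prudente, L. F. Nonlinear conjugate gradient methods for vector optimization. *SIAM J. Optim.* **28** (2018), 2690–2720.

[19] Lucambio Pérez, L. R.; Prudente, L. F. On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617.

[20] Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** (1962), 341–346.

[21] Nash, J. F. The bargaining problem. *Econometrica* **18** (1950), 155–162.

[22] Rote, G. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* **48** (1992), 337–361.

[23] Svaiter, B. F. The multiobjective steepest descent direction is not Lipschitz continuous, but is Hölder continuous. *Oper. Res. Lett.* **46** (2018), 430–433.

[24] Yahaya, J.; Kumam, P.; Abubakar, J. Efficient nonlinear conjugate gradient techniques for vector optimization problems. *Carpathian J. Math.* **40** (2024), no. 2, 515–533.
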